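# Alphabet-dependent Singleton bounds for entanglement-assisted quantum codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The qubit-ebit Singleton bound of Grassl, Huber and Winter contains three inequalities that involve the alphabet size $q$. We sharpen all three for arbitrary codes that correct erasures exactly, including catalytic codes and codes assisted by any finite-dimensional pure state. The corrections are explicit. They grow linearly with the block length $n$ when $q$ is fixed and the relative distance is fixed in the interior of the range of the inequality. We also bound the length of the codes that attain the original inequalities. For distance $n/2+1<d<n$, a code strictly inside the boundary segment that joins the teleportation point to the point of maximal rate needs $q\ge d^{3/2}$. This is attained for infinitely many $q$. Such codes therefore have length $O(q^{2/3})$, in contrast with the order $q^2$ for unassisted quantum MDS codes.

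## I. Introduction

An entanglement-assisted quantum error-correcting code (EAQECC) protects a $K$-dimensional message with the help of a pure state shared with the receiver [2]. We use the general model of Grassl, Huber and Winter [1], with all systems finite-dimensional. The message is maximally entangled with a reference $R$, and the receiver's half of the shared state is $B$. An encoding isometry outputs $q$-ary systems $X=X_1\dots X_n$, a system $A$ kept by the sender, and a discarded system $F$. Call the resulting pure state $\psi$.

The code has distance $d$, where $1\le d\le n$, if after the erasure of any $d-1$ positions the receiver can recover exactly both the message and a purification of $A$. Its net entanglement consumption is $\ell=S(B)-S(A)$. The shared states need not be maximally entangled, and $q\ge2$ is any integer.

Logarithms are natural, $\pi$ denotes a maximally mixed state, and
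$$k=\ln K,\qquad m=d-1,\qquad s=n-m,\qquad G=RA .$$
The bounds below use only the following consequences of the definition:
$$\psi^{RB}=\pi^R\otimes\psi^B,\qquad \psi^{GFX_J}=\pi^R\otimes\psi^A\otimes\psi^{FX_J}\quad(|J|\le m).\tag{1}$$
In particular, $S(G)-S(B)=k-\ell$.

The qubit-ebit Singleton bound [1, Thm. 6] gives
$$k-\ell\le(s-m)\ln q\qquad(m<s),\tag{2}$$
$$k\le s\ln q,\tag{3}$$
$$2k\le s\Big(\ln q+\frac{\ell-k}{m-s}\Big)\qquad(m>s),\tag{4}$$
together with $k\le\ell$ for $m\ge s$. The last inequality does not involve $q$, and teleportation through any classical code of distance $d$ attains it [20]. The part of the boundary given by (4) is a segment. It joins the point MDS, where $2k=s\ln q$, to the point EAQ, where $k=s\ln q$.

Mamindlapally and Winter [3] extended these bounds to include classical messages. Sun and Jafar [4] observed that space-sharing makes them tight over suitable large alphabets; see also [5]. The stronger bounds that we know of for a fixed alphabet restrict the code:

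- Lai, Brun and Wilde [6] prove a Plotkin bound for stabilizer codes.
- Lai and Ashikhmin [7] prove linear programming bounds for qubit subspace codes assisted by maximally entangled pairs.
- Baek, Won and Kim [8] sharpen (4) for $\mathbb F_q$-linear stabilizer codes and relate the point MDS to the lengths of classical MDS codes. They leave additive and nonadditive codes open.
- For unassisted subspace codes, the quantum Hamming bound and its strengthenings are studied in [9]–[11].

We improve (2)–(4) without restricting the code. For $m>s$, put
$$Q=\min\{q^2,\;q\,e^{(\ell-k)/(m-s)}\},$$
so that (3) and (4) together say $K^2\le Q^s$. Theorems 2 and 3 show that every EAQECC satisfies
$$2(k-\ell)\le2(s-m)\ln q-\min\Big\{\Big\lfloor\frac m2\Big\rfloor,\Big\lfloor\frac{s-m}{4q^2}\Big\rfloor\Big\}\qquad(m<s),\tag{5}$$
$$2k\le2s\ln q-\min\Big\{\Big\lfloor\frac m2\Big\rfloor,\Big\lfloor\frac{s}{4q^2}\Big\rfloor\Big\},\tag{6}$$
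$$2k\le s\ln Q-\frac1{100}\Big\lfloor\frac{s(m-s)}{1000\,mQ}\Big\rfloor\qquad(m>s).\tag{7}$$

Grassl, Huber and Winter also ask what characterizes the extremal (EAQMDS) codes, and how large their alphabet must be. They expect a scaling similar to the bound $n\le q^2+d-2$ for unassisted MDS codes [12]. For $3\le d<n$ we confirm this bound on the boundary pieces (2) and (3). On (4) we determine the state of $X$, and find a much stronger constraint inside the segment: $d\le q^{2/3}$ whenever $d<n$.

Section II proves (5) and (6). Section III proves (7), which needs an additional idea. Section IV adds bounds of Plotkin and Delsarte type, and Section V treats the extremal codes. Section VI gives constructions, and Section VII lists what remains open.

## II. Singleton bounds with errors in place of erasures

A code can correct one error at an unknown position in place of two erasures. On a long block, the location of that error carries more entropy than the exchange costs. This is the classical method of puncturing before sphere packing; see [9] for a quantum version. We need a form of it that allows degenerate codes and catalysts.

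Measure $F$ in an orthonormal basis and call the outcome $U$. Each value $u$ leaves a pure state $\psi_u$ on $GBX$. Define
$$f(j)=\mathbb E_{|T|=j}\,S(X_T|U),\qquad \eta_j=f(j+1)-f(j).$$
Strong subadditivity gives $\ln q\ge\eta_0\ge\dots\ge\eta_{n-1}$.

Call a channel $X\to Y$ *admissible* if, for some integer $0\le t\le m/2$, it erases $m-2t$ fixed positions and applies to the others a random Weyl operator of weight at most $t$. The distribution is arbitrary, and the receiver is not told the operator. The next lemma is a one-shot form of the usual converse for entanglement-assisted transmission [13], [3].

**Lemma 1.** *An admissible channel with environment $Z$ satisfies*
$$k-\ell\le S(Y|U)-S(Z|U),\tag{8}$$
$$2k\le\ln\dim Y-S(Y|GBU).\tag{9}$$

*Proof.* The matrix elements of the complementary channel are expectations of products $N_a^\dagger N_b$ of Kraus operators. Each product acts on at most $m$ positions, so (1) gives $\psi^{GFZ}=\psi^G\otimes\psi^{FZ}$. Hence
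$$S(G)+S(Z|U)=S(YB|U)\le S(Y|U)+S(B),$$
which is (8).

Also $I(R:YB)=2k-I(R:AFZ)=2k$ and $I(R:B)=0$. Thus $2k=S(Y|B)-S(Y|RB)$, and strong subadditivity gives (9). ∎

Taking $t=0$ and averaging over the erased set yields
$$k-\ell\le f(s)-f(m),\qquad 2k\le s\ln q+f(n)-f(m).\tag{10}$$
Let $\mathcal V(N,t)=\sum_{i=0}^t\binom Ni(q^2-1)^i$ be the number of Weyl operators of weight at most $t$ on $N$ positions.

**Theorem 2 (Sphere-packing Singleton bound).** *For every EAQECC and every integer $0\le t\le m/2$,*
$$K^2\le\frac{q^{2(s+2t)}}{\mathcal V(s+2t,t)}.\tag{11}$$
*If $m<s$, then also*
$$(Ke^{-\ell})^2\le\frac{q^{2(s-m+2t)}}{\mathcal V(s-m+2t,t)}.\tag{12}$$

*Proof.* Erase a set $T$ of size $m-2t$. On a disjoint set $M$, apply a uniformly random Weyl operator of weight at most $t$. The environment $Z_M$ of this noise has dimension $\mathcal V=\mathcal V(|M|,t)$. By orthogonality of the Weyl operators, the complementary channel maps $\pi^{X_M}$ to $\pi^{Z_M}$. Monotonicity of the relative entropy of $\psi_u^{X_MX_T}$ to $\pi^{X_M}\otimes\psi_u^{X_T}$ therefore gives
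$$S(Z_MX_T|U)\ge S(X_MX_T|U)+\ln\mathcal V-|M|\ln q.\tag{13}$$

For (11), let $M$ be the complement of $T$. By purity and (13),
$$S(Y|GBU)=S(Z_MX_T|U)-S(X|U)\ge\ln\mathcal V-|M|\ln q.$$
Now apply (9).

For (12), take $|M|=s-m+2t$. Then $|M\cup T|=s$, and $m$ positions arrive untouched. Use subadditivity and (13) in (8), and average over the sets:
$$k-\ell\le f(m)-f(s)+2|M|\ln q-\ln\mathcal V.$$
Adding the first inequality of (10) cancels $f(m)-f(s)$. ∎

If $1\le t\le v/(4q^2)$, then $\mathcal V(v+2t,t)\ge(v/t)^t(q^2-1)^t\ge(3q^4)^t$. Taking $v=s-m$ and $v=s$ proves (5) and (6).

## III. Transmission-entanglement tradeoff at large distance

In the middle of the segment MDS–EAQ, the state of $X$ is far from maximally mixed, and (13) loses too much. We argue differently there. Near equality in (4), a position is almost unentangled with a large set of other positions. The complementary system can then detect that the position has been replaced, so the location of a replacement again costs entropy.

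**Theorem 3 (Sharpened qubit-ebit Singleton bound).** *Every EAQECC with $m>s$ satisfies*
$$2k\le s\ln Q-\frac t{100},\qquad\text{where}\quad t=\Big\lfloor\frac{s(m-s)}{1000\,mQ}\Big\rfloor .$$

*Proof.* Put $w=m-s$ and $\gamma=\ln Q-2k/s$. Let $\mu$ be the mean of $\eta_s,\dots,\eta_{m-1}$, and let $\nu$ be the mean of $\eta_m,\dots,\eta_{n-1}$. By (10) and $\mu\le\ln q$,
$$\ln q+\mu\le\ln Q,\qquad 0\le\mu-\nu\le\gamma.$$
In particular $Q\ge1$, and we may assume $t\ge1$.

We first bound two individual increments. Set $j=s+\lfloor w/3\rfloor$. The numbers $\eta_i-\nu$ for $s\le i<m$ are nonnegative and sum to $w(\mu-\nu)$. More than $w/3$ of them are at least $\eta_j-\nu$. Hence
$$\eta_j\le\nu+3(\mu-\nu)\le\mu+2\gamma.$$
Likewise, the numbers $\mu-\eta_i$ for $m\le i<n$ are nonnegative and sum to $s(\mu-\nu)$. Since $n-2j\ge w/3$, at least $\min\{s,w/3\}$ of them are at least $\mu-\eta_{2j}$. Hence $\mu-\eta_{2j}\le(1+3s/w)\gamma$. Together,
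$$\ln q+\eta_j\le\ln Q+2\gamma,\qquad \eta_j-\eta_{2j}\le\frac{3m}{w}\gamma.\tag{14}$$

Next we choose the channel. Let $L=\lceil2e^6Q\rceil$, so that $L+1\le1000Q$. The choice of $t$ ensures
$$t(L+1)\frac mw\le s,\qquad 2t\le s,\qquad t\le\frac w3.\tag{15}$$
The receiver gets the positions $1,\dots,N$, where $N=s+2t$, and the others are erased. Among the received positions, mark $t$ disjoint blocks of length $L$. In each block, independently, replace one uniformly chosen position by $\pi$. Replacement is a random Weyl operation, so this channel is admissible. By (9),
$$2k\le\sum_{i=1}^N\big[\ln q-S(Y_i|Y_{<i}GBU)\big].\tag{16}$$

By (15), $N+j\le n$, so we can fix a set $T$ of $j$ erased positions. For $i\le N$, let $V_i$ consist of $GB$ and all positions outside $T\cup\{i\}$. Since $2j<n$, these positions include a set $T_i$ of size $j$.

Let $\xi_i$ indicate whether position $i$ is replaced. The systems $Y_{<i}GB$ can be produced from $V_i$ and $\xi_{<i}$. Therefore
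$$S(Y_i|Y_{<i}GBU)\ge S(Y_i|V_iU\xi_{<i}),$$
where on the right only position $i$ has been exposed to the noise. Given $\xi_{<i}$, that position is replaced with some probability $p$, independently of the quantum state.

Apply Lemma 4 below to each $\psi_u$, with $W=X_T$, $V=V_i$ and $W'=X_{T_i}$. Purity gives $S(X_i|V_iU)=-S(X_i|X_TU)$. So the $i$th term of (16) is at most the expectation, over $\xi_{<i}$, of
$$(1-p)\big[\ln q+S(X_i|X_TU)\big]-yp\ln\frac1{2p}+14\cdot\mathbf 1_{p>0}\,I(X_i:X_T|X_{T_i}U),$$
where $y=\ln q/(2+\ln q)>1/4$. Averaging over all relabellings of the positions replaces the two entropic quantities by $\eta_j$ and $\eta_j-\eta_{2j}$.

At the $l$th position from the end of a block, $p=1/l$ with probability $l/L$, and otherwise $p=0$. Outside the blocks, $p=0$. Summed over one block, the expectations of $p$, of $\mathbf 1_{p>0}$ and of $p\ln\frac1{2p}$ are thus
$$1,\qquad\frac{L+1}2,\qquad\frac1L\sum_{l=1}^L\ln\frac l2\ \ge\ \ln\frac L{2e}.$$
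Consequently,
$$2k\le(s+t)(\ln q+\eta_j)-ty\ln\frac L{2e}+7t(L+1)(\eta_j-\eta_{2j}).$$
Insert $2k=s(\ln Q-\gamma)$, and use (14) and (15):
$$t\Big[y\ln\frac L{2e}-\ln Q\Big]\le\gamma\Big[3s+2t+21t(L+1)\frac mw\Big]\le25s\gamma.$$
Finally, $Q\le q^2$ gives $(\ln Q)/y\le\ln Q+4$, while $\ln\frac L{2e}\ge\ln Q+5$. The bracket on the left is therefore at least $y>1/4$, and $s\gamma\ge t/100$. ∎

In the next two lemmas, $X$ is a single $q$-ary system, $\omega$ is a pure state on $XWV$, and $W'$ is a subsystem of $V$. We write
$$\rho=\omega^{XV},\qquad\sigma=\pi^X\otimes\omega^V,\qquad\mathcal I=I(X:W|W')_\omega,\qquad y=\frac{\ln q}{2+\ln q}.$$

**Lemma 4.** *For $0<p\le1$, the state $\rho_p=(1-p)\rho+p\sigma$ satisfies*
$$S(X|V)_{\rho_p}\ge(1-p)S(X|V)_\rho+p\ln q+yp\ln\frac1{2p}-14\,\mathcal I.$$

*Proof.* All three states have the same marginal on $V$. It therefore suffices to show that the Holevo quantity $\chi=S(\rho_p)-(1-p)S(\rho)-pS(\sigma)$ is at least $yp\ln\frac1{2p}-14\mathcal I$. This is trivial for $p\ge1/2$.

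For $p<1/2$, measure the test $\Pi$ of Lemma 5, and put $\alpha=\operatorname{Tr}\Pi\rho$ and $\beta=\operatorname{Tr}\Pi\sigma$. Assign to the label $\sigma$ the probability $1/2$ when the test fires, and $p$ otherwise. The conditional entropy of the label given the outcome is at most the resulting cross entropy, which is at most
$$(\alpha+p\beta)\ln2-p(1-\beta)\ln p-(1-p)\ln(1-p).$$
Holevo's bound gives $\chi\ge p\beta\ln\frac1{2p}-\alpha\ln2$. Now use $\beta\ge y$ and $\alpha\le20\mathcal I$. ∎

**Lemma 5.** *There is an operator $0\le\Pi\le\mathbb 1$ on $XV$ with $\operatorname{Tr}\Pi\sigma\ge y$ and $\operatorname{Tr}\Pi\rho\le20\,\mathcal I$.*

*Proof.* We use the inequality of Li and Winter [14, Thm. 2]:
$$\mathcal I\ge\inf_{\zeta}\sup_{\mathcal M}D\big(\mathcal M(\omega^{WX})\,\|\,\mathcal M(\zeta)\big).\tag{17}$$
Here $\zeta$ ranges over separable states of $WX$, and $\mathcal M$ over measurements by local operations and classical communication from $W$ to $X$.

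Put $x=1-y$, take any $\varepsilon>20\mathcal I/x$, and let $\Delta$ be the positive part of $\sigma-\rho/\varepsilon$. We claim that $\operatorname{Tr}\Delta>y$. Given the claim, the support projector $\Pi$ of $\Delta$ satisfies $\operatorname{Tr}\Pi\sigma>y$ and $\operatorname{Tr}\Pi\rho<\varepsilon x$. Letting $\varepsilon$ decrease and using compactness proves the lemma.

Suppose instead that $\operatorname{Tr}\Delta\le y$. We smooth $\sigma$ with the operator geometric mean, following Regula, Lami and Datta [15]. On the support of $H=\rho/\varepsilon+\Delta\ge\sigma$, define
$$\Gamma=H^{-1/2}\big(H^{1/2}(\rho/\varepsilon)H^{1/2}\big)^{1/2}H^{-1/2}.$$
Then $0\le\Gamma\le\mathbb 1$ and $\Gamma H\Gamma=\rho/\varepsilon$. Hence
$$z:=\operatorname{Tr}\sigma\Gamma^2\ge1-\operatorname{Tr}H(\mathbb 1-\Gamma^2)=1-\operatorname{Tr}\Delta\ge x.$$
The state $\tau=\Gamma\sigma\Gamma/z$ satisfies $\varepsilon z\tau\le\rho$. Its squared fidelity with $\sigma$ is at least $(\operatorname{Tr}\sigma\Gamma)^2/z\ge z\ge x$.

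Since $W$ purifies $\rho$, some measurement on $W$ succeeds with probability $\varepsilon z$ and then leaves a purification of $\tau$. By Uhlmann's theorem, a further operation on $W$ yields a system $X'$ such that $XX'$ has overlap at least $x$ with the maximally entangled state $\Phi$.

After success, measure $X'$ in a random basis and $X$ in the complex conjugate basis. Agreement corresponds to the operator $(q\Phi+\mathbb 1)/(q+1)$. Its conditional probability is at least $a=(qx+1)/(q+1)$ for $\omega$, and at most $a'=2/(q+1)<a$ for a separable input. By (17) and the chain rule,
$$\mathcal I\ge\varepsilon x\,D_{\rm bin}(a\|a'),$$
where $D_{\rm bin}$ is the binary relative entropy.

It remains to check that $D_{\rm bin}(a\|a')\ge1/20$, which contradicts the choice of $\varepsilon$.

- For $q\le54$, we have $a-a'=(qx-1)/(q+1)\ge0.16$. This follows by direct evaluation for $q\le6$, and from $x\ge1/3$ otherwise. Pinsker's inequality gives $D_{\rm bin}\ge2(0.16)^2>1/20$.
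- For $q\ge55$, put $v=2+\ln q\ge6$. Then $D_{\rm bin}\ge a(\ln(a/a')-1)\ge x(\ln(qx/2)-1)=2(v-3-\ln v)/v>0.4$. ∎

## IV. Plotkin and Delsarte bounds for general EAQECC

For small alphabets, weight enumerators give larger corrections to (2) and (3). The method goes back to Delsarte [16], and was applied to restricted classes of EAQECC in [6], [7]. Put $\theta=1-q^{-2}$, and let $\mathcal K_i$ denote the $q^2$-ary Krawtchouk polynomials.

**Theorem 6 (Plotkin and Delsarte bounds).** *For every EAQECC and every integer $0\le j\le n$ with $\theta j<d$,*
$$K^2\le q^{2(n-j)}\frac d{d-\theta j}.\tag{18}$$
*If moreover $j\le n/2$ and the initial and final shared states are maximally entangled, then*
$$Ke^{-\ell}\le q^{n-2j}\frac d{d-\theta j}.\tag{19}$$
*Finally, every EAQECC has $K^2\le\phi(0)/\phi_0$ whenever the length-$n$ expansion $\phi=\sum_i\phi_i\mathcal K_i$ has all $\phi_i\ge0$, $\phi_0>0$, and $\phi(v)\le0$ for $v=d,\dots,n$.*

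*Proof.* Let $|J|=j$. Let $\rho$ be a state on $CDX_J$ in which $C$ is independent of $DX_T$ for all $T\subset J$ with $|T|<d$. On the Weyl operators $P$ of $X_J$, consider the probability distribution
$$\lambda(P)=q^{-j}\,\|\operatorname{Tr}_{X_J}P^\dagger\rho\|_2^2\,/\operatorname{Tr}\rho^2.$$
Its Fourier transform at $P'$ is $\operatorname{Tr}(\rho P'\rho P'^\dagger)/\operatorname{Tr}\rho^2\ge0$. Hence $\mathbb E_\lambda\mathcal K_i(\operatorname{wt})\ge0$ for all $i$, at length $j$. The case $i=1$ says $\mathbb E_\lambda\operatorname{wt}\le\theta j$. For weights below $d$, the operator $\operatorname{Tr}_{X_J}P^\dagger\rho$ has the tensor factor $\rho^C$. Markov's inequality and Parseval's identity give
$$1-\frac{\theta j}d\le\lambda(\operatorname{wt}<d)\le\frac{\operatorname{Tr}(\rho^C)^2\,\operatorname{Tr}(\rho^{DX_J})^2}{\operatorname{Tr}\rho^2}.\tag{20}$$
Below, $I=[n]\setminus J$. We use that adjoining a system changes the purity of a state by a factor of at most its dimension, in either direction.

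First take $\psi$ with $C=R$ and $D=AF$. The right side of (20) equals
$$\frac{\operatorname{Tr}(\psi^{RBX_I})^2}{K\operatorname{Tr}(\psi^{BX_I})^2}\le\frac{q^{2(n-j)}}{K^2},$$
which proves (18). For $j=n$ it also gives $\phi_0\le\mathbb E_\lambda\phi(\operatorname{wt})\le\phi(0)/K^2$, because $\phi(v)\le\phi(0)$ for $v=0,\dots,n$.

For (19), take any $\psi_u$, with $C=G$ and trivial $D$. Choose $J$ to minimize $\operatorname{Tr}(\psi_u^{X_J})^2$. The set $I$ contains a set of size $j$, and $B$ is supported in dimension $e^{S(B)}$. Hence
$$\operatorname{Tr}\rho^2=\operatorname{Tr}(\psi_u^{BX_I})^2\ge e^{-S(B)}q^{2j-n}\operatorname{Tr}(\psi_u^{X_J})^2.$$
Since $\operatorname{Tr}(\psi^G)^2=e^{-S(G)}$, (20) gives (19). ∎

For example, take qubits and $d/n\to1/2$. The first linear programming bound [17], in its quaternary form [7, Sec. II-C], yields $\log_2K\le(0.231+o(1))n$ for any amount of entanglement. Inequality (3) allows $n/2$.

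## V. Structure and length of EAQMDS codes

A code on the segment MDS–EAQ splits each position into a classical part with $b$ levels and a quantum part with $r$ levels. Each part limits the distance.

**Theorem 7 (Codes on the segment MDS–EAQ).** *Let an EAQECC with $m>s$ attain (4). Then $q=br$ for positive integers $b$ and $r$ with*
$$K^2=(br^2)^s,\qquad\ell-k=(m-s)\ln r.$$
*There are rank-$r$ projectors $P_{c,i}$ on $X_i$, for $c=1,\dots,b^s$, such that, with $P_{c,T}=\bigotimes_{i\in T}P_{c,i}$,*
$$\psi^X=b^{-s}r^{-n}\sum_cP_{c,[n]},\qquad\sum_cP_{c,I}=\mathbb 1\quad(|I|=s).\tag{21}$$
*If $d<n$, then $d\le b$ unless $b=1$, and $d\le r^2$ unless $r=1$. In particular, if $d<n$ and the code lies strictly between the points MDS $(r=1)$ and EAQ $(b=1)$, then*
$$d\le q^{2/3}\qquad\text{and}\qquad n<2q^{2/3}-2.$$

*Proof.* We use the structure theorem of Hayden, Jozsa, Petz and Winter [18]. If $I(D_1:D_3|D_2)_\rho=0$, then
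$$D_2=\bigoplus_aL_a\otimes L_a',\qquad\rho=\bigoplus_ap_a\,\rho_a^{D_1L_a}\otimes\rho_a^{L_a'D_3}.\tag{22}$$
Throughout, $I$ and $I'$ are disjoint sets of size $s$, $J=[n]\setminus I$, and $X_{-i}$ consists of all positions except $i$. Note that $n\ge2s+1$.

*Step 1: conditions for equality.* We retrace the proof of (4) without measuring $F$. For every $I$,
$$2k=S(X_I|B)-S(X_I|RB)\le s\ln q-S(X_I|GB)=s\ln q+S(FX)-S(FX_J).$$
The function $g(j)=\mathbb E_{|T|=j}S(FX_T)$ is concave, and
$$\frac{m-s}{s}\big(g(n)-g(m)\big)\le g(m)-g(s)\le g(m)-\mathbb E\,S(X_I)\le\ell-k.$$
The middle inequality holds because
$$S(F|X_I)+S(F|X_{I'})=I(F:GBX_{J\setminus I'}|X_I)\ge0.$$
The last holds because $S(G)+S(FX_J)=S(X_IB)$. These inequalities imply (4), so all of them are tight.

The first display then gives
$$\psi^{X_IB}=\pi^{X_I}\otimes\psi^B,\qquad I(A:X_I|RB)=0.\tag{23}$$
Next, $g$ is linear on $[s,n]$, so $S(X_i|FX_I)=S(X_i|FX_{-i})$ for every $i\in J$. Choosing $I'$ to avoid $i$ also gives $I(F:X_i|X_I)=0$. Therefore
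$$I(X_i:FX_{J\setminus\{i\}}|X_I)=0\qquad\text{for all }I\text{ and }i\notin I.\tag{24}$$

*Step 2: flat spectra.* For a subsystem $D$, define the vector $h(D)=-(\ln\psi^D)|\psi\rangle$, with the logarithm taken on the support. Complementary subsystems have the same vector, and $h$ is additive over independent subsystems. By (22), $I(D_1:D_3|D_2)=0$ implies
$$h(D_1D_2)+h(D_2D_3)=h(D_2)+h(D_1D_2D_3).$$

Put $h_i=h(FX)-h(FX_{-i})$. By (24), whenever $I\subset T$ and $i\notin T$,
$$h_i=h(FX_TX_i)-h(FX_T)=h(X_IX_i)-h(X_I).$$
Since $|J|\ge s$, we may telescope from $J$ to $[n]$. With (23) this gives
$$\sum_{i\in I}h_i=h(FX)-h(FX_J)=h(GB)-h(GBX_I)=h(RB)-h(RBX_I).$$
By (1) and (23), $h(RB)=k|\psi\rangle+h(B)$ and
$$h(RBX_I)=h(AFX_J)=h(GFX_J)-k|\psi\rangle=h(B)+(s\ln q-k)|\psi\rangle.$$
Thus $\sum_{i\in I}h_i=(2k-s\ln q)|\psi\rangle$ for every $I$. Comparing sets that differ in one element shows that $h_i=(\ln r)|\psi\rangle$ for all $i$, where $r=K^{2/s}/q$. So every marginal of $\psi$ on $s+1$ positions has the single nonzero eigenvalue $q^{-s}/r$.

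*Step 3: a classical label.* Write $\omega_T=\psi^{X_T}$ and $\omega=\psi^X$. Fix $I$ and $i\notin I$, and apply (22) to the systems $X_i$, $X_I$, $X_{J\setminus\{i\}}$. If $i\notin I'$, then $X_i$ and $X_{I'}$ are independent given the block label $a$. Hence
$$I(X_i:X_{I'})\le I(X_i:a)\le I(X_i:a)+\sum_ap_aI(X_i:L_a)_{\rho_a}=I(X_i:X_I).$$
By (24), both ends equal $I(X_i:X_{-i})$. Each $\rho_a^{X_iL_a}$ is therefore a product state.

Group the blocks according to the state $\tau$ that they induce on $X_i$. This gives a projective measurement $\{\Pi^i_\tau\}$ on $X_I$. Whenever $I\subset T$ and $i\notin T$, it commutes with $\omega_T$ and satisfies
$$\omega_{T\cup\{i\}}=\Big(\sum_\tau\tau\otimes\Pi^i_\tau\Big)\omega_T.$$
Take $T=I$, where $\omega_I=\pi$. By Step 2, each $\tau$ is a projector divided by $r$. In particular $r$ is an integer.

For another position $i'\notin I$, each $\Pi^{i'}_{\tau'}$ commutes with $\sum_\tau\tau\otimes\Pi^i_\tau=q^s\omega_{I\cup\{i\}}$. The states $\tau$ are distinct, so it commutes with every $\Pi^i_\tau$. Let $\{E_c\}$ be the nonzero joint projectors of these measurements. Then
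$$\omega=q^{-s}r^{-m}\sum_cE_c\otimes P_{c,J},\tag{25}$$
where the tuples $(P_{c,i})_{i\in J}$ of rank-$r$ projectors are distinct.

*Step 4: orthogonality.* Put
$$p_c=q^{-s}\operatorname{Tr}E_c,\qquad o_i(c,c')=\frac{\operatorname{Tr}P_{c,i}P_{c',i}}r\in[0,1],\qquad o_T=\prod_{i\in T}o_i.$$
For $T\subset J$ of size $s$ or $s+1$, (23) and Step 2 give
$$\sum_{c,c'}p_cp_{c'}\,o_T(c,c')=r^{|T|}\operatorname{Tr}\omega_T^2=(r/q)^s.$$
Hence $o_{I'}(1-o_i)=0$ for every pair $c,c'$ and every $i\in J\setminus I'$. Suppose that $o_{I'}(c,c')>0$. Then $o_i>0$ for all $i\in J$. Since $|J|>s$, varying $I'$ gives $o_i=1$ for all $i\in J$, so $c=c'$. The projectors $P_{c,I'}$ are thus mutually orthogonal.

Now compare (25) with the same expansion based on $I'$:
$$\sum_cE_c\otimes P_{c,I'}=\sum_{c'}P'_{c',I}\otimes E'_{c'}.$$
Given $c$, choose $c'$ with $P_{c,I'}E'_{c'}\ne0$. Multiplying by $P_{c,I'}$ on the left and by $E'_{c'}$ on the right gives $E_c=P'_{c',I}$. So $E_c$ is also a product of rank-$r$ projectors, and there are $(q/r)^s$ labels.

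The rational number $b=q/r$ has an integer power, so it is an integer. Equation (21) now follows from (25) and $\omega_I=\pi$. The formulas for $K$ and $\ell-k$ follow from the definition of $r$ and equality in (4).

*Step 5: the classical part.* From now on $d<n$, that is, $s\ge2$. We adapt the counting argument behind Bush's bound [19]. By (21), $\sum_{c'}o_T(c,c')=b^{s-|T|}$ for every $T\subset[n]$ with $|T|\le s$.

Fix $c$ and a set $T$ of size $s-2$. If $c'\ne c$ and $o_T>0$, then orthogonality on sets of size $s$ allows at most one $i\notin T$ with $o_i>0$. Thus $\sum_{i\notin T}o_To_i\le o_T$. There are $d+1$ positions outside $T$, so summing over $c'\ne c$ gives
$$(d+1)(b-1)\le b^2-1.$$
Hence $b=1$ or $d\le b$.

*Step 6: the quantum part.* Let $\psi_c$ be the normalized vector $P_{c,[n]}|\psi\rangle=P_{c,I}|\psi\rangle$. Its positions are effectively $r$-ary.

In $\psi$ we have $S(X_i|FX_{-i})=\ln r$. Measuring $c$ on $X_{-i}$ cannot decrease this conditional entropy, and in each $\psi_c$ it is at most $\ln r$. So it equals $\ln r$ in each $\psi_c$, and $\psi_c^{FX}=\psi_c^F\otimes\pi$.

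The label can be measured inside either $I$ or $J$. Hence $\psi_c^{X_IB}=\pi\otimes\psi^B$ for every $I$, and $G$ remains independent of $FX_J$. In $\psi_c$, therefore,
$$S(B)+s\ln r=S(GFX_J)=S(GF)+m\ln r.$$

Erase $s-2$ positions of $\psi_c$. To the other $m+2$, apply a uniformly random $r$-ary Weyl operator of weight at most one. Each product $N_a^\dagger N_b$ of Kraus operators acts on at most $s$ positions. So the environment $Z$ is maximally mixed and independent of $B$. The inequality $S(BZ)=S(YGF)\le(m+2)\ln r+S(GF)$ becomes
$$1+(m+2)(r^2-1)\le r^4.$$
Hence $r=1$ or $d\le r^2$.

If $b,r>1$, then $d^3\le b^2r^2=q^2$. The length bound follows from $n<2d-2$. ∎

On the other two boundary pieces, the scaling expected in [1] is correct.

**Corollary 8.** *An EAQECC with $3\le d<n$ that attains (3), or has $m<s$ and attains (2), satisfies $n\le q^2+d-2$ and $d\le q^2$.*

*Proof.* If (3) is attained, then (11) with $t=1$ gives $\mathcal V(s+2,1)\le q^4$. This says $s\le q^2-1$, which is the first claim. If $d>q^2$, then (18) with $j=d+1$ gives $q^2(d+1-q^2)\le d$, a contradiction.

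If (2) is attained, then (10) forces $\eta_0=\dots=\eta_{s-1}=\ln q$. So every $\psi_u$ is maximally mixed on any $m$ positions. Erase $m-2$ positions and apply to the rest a uniformly random Weyl operator of weight at most one. The environment is maximally mixed, and (8) again gives $\mathcal V(s+2,1)\le q^4$. Here $d\le s$, so both claims follow. ∎

## VI. Optimal constructions

Known constructions suffice to test the bounds. For a prime power $r\ge3$, a linear $[n,\kappa,d]_{r^2}$ code gives two EAQECC of distance $d$.

- The code is equivalent to one that meets its Hermitian dual trivially [21]. This yields an $r$-ary EAQECC with $K=r^\kappa$ and $\ell=(n-\kappa)\ln r$; see [22] and [1, Sec. V].
- The code can carry the outcomes of a teleportation [20]. This yields an $r^2$-ary EAQECC with $K=r^\kappa$ and $\ell=\kappa\ln r$.

Running the two side by side is the space-sharing of [4]. It gives
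$$q=r^3,\qquad K=r^{2\kappa},\qquad\ell=n\ln r.\tag{26}$$
If the linear code is MDS, then $\kappa=s$. For $m>s$, the code (26) then attains (4) strictly inside the segment, with $b=r^2$.

For $r=2^a\ge4$, take the hyperoval code $[r^2+2,3,r^2]_{r^2}$. In the usual notation, which counts qudits and entangled pairs, we obtain
$$\big[\!\big[\,r^2+2,\ 2,\ r^2;\ (r^2+2)/3\,\big]\!\big]_{r^3}.$$
The first member is $[\![18,2,16;6]\!]_{64}$. All members have $d=q^{2/3}$, so the distance bound of Theorem 7 is sharp.

Extended Reed–Solomon codes give (26) with $\kappa=s$ for every $n\le r^2+1$. Hence, for all $n/2+1<d<n$, the smallest alphabet that admits a code strictly inside the segment has size $\Theta(n^{3/2})$.

The corrections in (5)–(7), taken per position, must decay at least polynomially in $q$. For fixed $r$ and fixed relative distance below $1-1/(r-1)$, the codes of Tsfasman, Vlăduţ and Zink [23] have $\kappa\ge s-n/(r-1)-o(n)$ for infinitely many $n$. With $q=r$, the first construction comes within $O(nq^{-1}\ln q)$ of (3), and of (2) where it applies. With $q=r^3$ and fixed relative distance above $1/2$, the code (26) comes within $O(nq^{-1/3}\ln q)$ of (4).

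## VII. Discussion

For a fixed alphabet and a fixed relative distance in $(0,1)$ other than $1/2$, each applicable inequality among (2)–(4) fails to be tight by a positive rate. This holds even with catalysts and arbitrary shared pure states. We have not determined the true size of the gap. For large $q$, our corrections are at least of order $q^{-2}$ per position, while the constructions leave room for $q^{-1}\ln q$ or $q^{-1/3}\ln q$.

The constant in (7) is very small and has not been optimized, so (7) matters only for long codes. Theorem 7 suggests that inside the segment the correction might be governed by $\min\{b,r^2\}$ in place of $Q=br^2$. Proving this would need a stable version of the decomposition (21).

We also do not know whether (19) holds for shared states that are not maximally entangled. Finally, Theorem 7 needs $d-1>n/2$, and the structure of codes with $d-1=n/2$ and $k=\ell$ remains open.
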